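# Optimal completion of low-rank matrices from random diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract** In Toeplitz matrix completion whole diagonals are sampled, so the observed positions are strongly dependent. We show that this kind of sampling needs no Toeplitz structure. Any fixed $n\times n$ matrix of rank $r$ and coherence $\mu$ is recovered by nuclear norm minimization, with high probability, from its exact values on $O(\mu r\log n)$ random diagonals. If $4\le\mu\le n^{1-c}$ for a fixed $c>0$ and $\mu r\le n/(8\log n)$, no nonadaptive choice of diagonals and no recovery method can improve this order in the worst case. The upper bound follows from a general theorem on independent random matchings of blocks, which allows arbitrary dependence inside each matching. That theorem also shows that $O(\log n)$ random bands suffice when the coherence at the scale of the band width is bounded.

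**Keywords** Matrix completion · Toeplitz matrix · Dependent sampling · Nuclear norm · U-statistic

**Mathematics Subject Classification (2020)** 15A83 · 15B05 · 60B20 · 90C25

## 1 Introduction

Matrix completion asks for a low-rank matrix $M$ when only its entries in a set $\Omega$ are known. Candès and Recht [4] analyzed the convex program

$$\min\ \|A\|_*\qquad\text{s.t.}\quad \mathcal P_\Omega(A)=\mathcal P_\Omega(M),\tag{1}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

For independently sampled entries, (1) is well understood. Let $M$ be $n\times n$, with rank $r$ and coherence $\mu$ (Definition 1). Candès and Tao [5] showed that order $\mu rn\log n$ samples are necessary. Building on Gross [11] and Recht [16], Chen [6] proved that $O(\mu rn\log^2n)$ suffice. Ding and Chen [10] replaced one logarithm by $\log(2\mu r)$, and Yan et al. [20] recently reached the optimal order. For dependent patterns less is known. Bhojanapalli and Jain [1] treat expander graphs, with order $\mu^2r^2$ entries per row and a stronger incoherence assumption. Sampling in groups has also been studied for sparse vectors [2].

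Toeplitz matrices lead to a very dependent pattern, since one entry reveals its whole diagonal. Wang, Li and Wang [19] sample $m$ of the $2n-1$ diagonals and consider

$$\min\ \|A\|_*\qquad\text{s.t.}\quad \mathcal P_\Omega(A)=\mathcal P_\Omega(M),\quad A\text{ is Toeplitz}.\tag{2}$$

In their experiments, a method designed for (2) was much more accurate than three standard methods that ignore the structure. For the equivalent Hankel problem, Chen and Chi [8] proved exact recovery of incoherent exponential sums from $O(\mu r\log^4n)$ samples. Their proof uses the structure of both $M$ and $A$. This raises two questions. Does (1) itself succeed on random diagonals? And must $M$ be Toeplitz at all?

In this paper, we prove that (1) recovers any fixed matrix of rank $r$ and coherence $\mu$, with high probability, from $O(\mu r\log n)$ random diagonals. Thus whole diagonals need the same order of entries as independent sampling, with about $n$ times fewer random choices. In the range stated in the abstract, this order is optimal among all nonadaptive choices of diagonals and all recovery methods. Our main theorem covers every distribution on matchings of blocks, and its sampling condition involves only the marginal probabilities. All results concern noiseless data and a matrix fixed before the sampling. We begin with two definitions.

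**Definition 1** (Coherence [4]) Let $M=U\Sigma V^*\in\mathbb C^{n_1\times n_2}$ be a compact singular value decomposition, with rank $r\ge1$. The coherence of $M$ is the least $\mu$ such that the rows of $U$ have squared norm at most $\mu r/n_1$ and the rows of $V$ have squared norm at most $\mu r/n_2$.

**Definition 2** (Blocks and matchings) Partition the rows and the columns into groups, with coordinate projections $E_i$ and $F_j$. The $(i,j)$ block of a matrix $Z$ is $Z_{ij}=E_iZF_j$. A *matching* is a set of block positions, no two in the same block row or block column. With $n=\max(n_1,n_2)$, the *block leverages* of $M$ are

$$u_i=\max\{\|E_iU\|_\infty^2,\ 1/n\},\qquad v_j=\max\{\|F_jV\|_\infty^2,\ 1/n\},$$

where $\|\cdot\|_\infty$ is the spectral norm.

For blocks of size $1\times1$, single entries, diagonals and graphs of permutations are all matchings.

Section 2 recalls two constructions of dual certificates and gives ours. Section 3 proves the recovery theorems and the lower bound. Section 4 compares them with earlier results and gives examples. Section 5 concludes.

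**Notation.** We assume $n\ge2$. The Schatten $q$-norm is $\|X\|_q$, so $\|X\|_1=\|X\|_*$ and $\|X\|_2=\|X\|_F$. We put $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$, $P=UU^*$ and $Q=VV^*$. The orthogonal projection onto the tangent space $T$ at $M$, and its complement, are

$$\mathcal P_TX=XQ+PX-PXQ,\qquad \mathcal P_{T^\perp}X=(I-P)X(I-Q).$$

The identity operator on matrices is $\mathcal I$, and $\preceq$ is the positive semidefinite order.

## 2 Certificate

Let $S$ be a random matching with $\pi_{ij}=\Pr\{(i,j)\in S\}>0$ for all $i,j$. Let $S_1,\dots,S_m$ be independent copies of $S$, and let $\Omega$ consist of all entries in their blocks. Define

$$\mathcal AZ=\sum_{(i,j)\in S}\pi_{ij}^{-1}Z_{ij},\qquad \kappa=\max_{i,j}\frac{\max(u_i,v_j)}{\pi_{ij}}.\tag{3}$$

Define $\mathcal A_s$ from $S_s$ in the same way, and put $\mathcal R=m^{-1}\sum_s\mathcal A_s$. These operators are positive semidefinite and have mean $\mathcal I$.

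Since $\sum_jV^*F_jV=I$ and $S$ is a matching, we have $1\le\sum_jv_j\le\kappa\sum_j\pi_{ij}\le\kappa$.

To prove recovery, we seek a matrix $Y$ supported on $\Omega$ such that $\mathcal P_TY$ is very close to $UV^*$ and $\|\mathcal P_{T^\perp}Y\|_\infty$ is bounded away from $1$.

### 2.1 Previous constructions

#### 2.1.1 The Neumann series approach

In [4, 5], the certificate is expanded as

$$Y=\mathcal R\sum_{k\ge0}\big(\mathcal P_T(\mathcal I-\mathcal R)\big)^k(UV^*).$$

Each factor uses all the samples. The difficulty is that the factors are dependent.

#### 2.1.2 The golfing approach

In [11], the samples are split into order $\log n$ independent batches, and each batch corrects the error left by the previous ones. Controlling every row and column at every step costs a factor $\log n$ in each batch. This produces the squared logarithm in [6, 7, 16].

### 2.2 The method of mean values over distinct samples

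We replace each term of the Neumann series by a mean value over distinct samples, that is, by a U-statistic. Similar expansions of an inverse occur in the theory of higher order influence functions [17]. The construction is used only in the proof and need not be computed.

**Algorithm 1** (The dual certificate)

**Step 0:** Choose an integer $K$ with $1\le K\le m$, and put $W_0=UV^*$.

**Step 1:** For $k=1,\dots,K$, let $W_k$ be the mean of
$$(\mathcal A_{s_k}-\mathcal I)\mathcal P_T\cdots(\mathcal A_{s_1}-\mathcal I)\mathcal P_TW_0$$
over all ordered $k$-tuples of distinct indices in $\{1,\dots,m\}$.

**Step 2:** Put $Y=\sum_{k=1}^K(-1)^{k-1}(W_k+\mathcal P_TW_{k-1})$.

The matrix $W_k+\mathcal P_TW_{k-1}$ is the mean in Step 1 with the leftmost factor replaced by $\mathcal A_{s_k}$. Hence $Y$ is supported on $\Omega$. By telescoping,

$$\mathcal P_TY=UV^*+(-1)^{K-1}\mathcal P_TW_K,\qquad \mathcal P_{T^\perp}Y=\sum_{k=1}^K(-1)^{k-1}\mathcal P_{T^\perp}W_k.\tag{4}$$

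Each $W_k$ can now be analyzed with its own splitting of the samples. We use $k$ batches and a moment of order $q\asymp(\log n)/k$. A batch of order $\kappa q$ samples contracts a suitable norm in this moment. Every term therefore needs only order $\kappa qk\asymp\kappa\log n$ samples, provided that the contraction loses no factor depending on the dimension. Proving such a contraction is the main task below.

## 3 Exact recovery

A *weighted family* is a finite list $X=(X_a)$ of complex matrices of prescribed sizes, with prescribed weights $c_a>0$. Its norms are

$$\|X\|_{q,c}=\Big(\sum_ac_a^{\,2-q}\|X_a\|_q^q\Big)^{1/q},\qquad \|X\|_{\infty,c}=\max_a\frac{\|X_a\|_\infty}{c_a}.$$

We use three known results.

**(F1)** (Riesz–Thorin theorem, see [15]) Suppose a linear map between two spaces of weighted families has norm at most $B_2$ for $q=2$ and at most $B_\infty$ for $q=\infty$. Then for $2\le q\le\infty$ its norm is at most $B_2^{2/q}B_\infty^{1-2/q}$.

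This is the usual noncommutative theorem, because $\|X\|_{q,c}$ is the $L_q$ norm of $(X_a/c_a)$ for the trace $\sum_ac_a^2\operatorname{tr}$. Rectangular matrices are padded with zeros.

**(F2)** (Matrix Rosenthal inequality [13, Corollary 7.4]) For independent centered Hermitian matrices $H_s$ and $6\le q<\infty$,

$$\Big(\mathbb E\Big\|\sum_sH_s\Big\|_q^q\Big)^{1/q}\le\sqrt q\,\Big\|\Big(\sum_s\mathbb EH_s^2\Big)^{1/2}\Big\|_q+q\Big(\sum_s\mathbb E\|H_s\|_q^q\Big)^{1/q}.$$

**(F3)** (Matrix Chernoff inequality [18]) Take $m$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and spectral norm at most $b$. Their average has an eigenvalue below $1/2$ with probability at most $d\,e^{-m/(8b)}$.

Let $\xi=(\xi_a(S))$ be a weighted family depending on the matching $S$. Let $p_S>0$ denote the probabilities of the possible matchings. From the matrices $\sqrt{p_S}\,\xi_a(S)$ we form three families:

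- For each $a$, place them side by side and keep the weight $c_a$. Call the resulting norm $R_q(\xi)$.
- For each $a$, stack them vertically and keep the weight $c_a$. Call the norm $C_q(\xi)$.
- Keep them separate, with weights $\sqrt{p_S}\,c_a$. Call the norm $D_q(\xi)$.

These families depend linearly on $\xi$, so (F1) applies to them. Explicitly,

$$R_q(\xi)=\big\|\big((\mathbb E\xi_a\xi_a^*)^{1/2}\big)_a\big\|_{q,c},\quad C_q(\xi)=\big\|\big((\mathbb E\xi_a^*\xi_a)^{1/2}\big)_a\big\|_{q,c},\quad D_q(\xi)=\big(\mathbb E\|\xi\|_{q,c}^q\big)^{1/q},$$

and $D_\infty(\xi)=\max_S\|\xi(S)\|_{\infty,c}$.

**Lemma 1** *Let $6\le q<\infty$ and $t\ge\kappa q$. Suppose that*

$$R_q(\xi)\le\sqrt\kappa\,B,\qquad C_q(\xi)\le\sqrt\kappa\,B,\qquad D_q(\xi)\le\kappa^{1-1/q}B.\tag{5}$$

*Then the average $\bar\xi$ of $t$ independent copies of $\xi$ satisfies*

$$\big(\mathbb E\|\bar\xi-\mathbb E\xi\|_{q,c}^q\big)^{1/q}\le4\sqrt{\kappa q/t}\;B.$$

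*Proof* The norm $\|X\|_{q,c}$ is the Schatten norm of the block diagonal matrix $\hat X=\bigoplus_ac_a^{2/q-1}X_a$. Apply (F2) to the Hermitian dilations

$$\begin{pmatrix}0&\hat X\\ \hat X^*&0\end{pmatrix}$$

of the centered copies of $\xi$. Centering decreases the two second moment matrices in the order $\preceq$, and it at most doubles $D_q$. The factors $2^{1/q}$ from the dilation cancel. We obtain the bound

$$\sqrt{q/t}\,\max\{R_q(\xi),C_q(\xi)\}+2q\,t^{1/q-1}D_q(\xi).$$

With $x=\kappa q/t\le1$, this is at most $(x^{1/2}+2q^{1/q}x^{1-1/q})B\le4x^{1/2}B$. □

For a matrix $Z$, define four norms:

$$N_0(Z)=\|Z\|_q,\qquad N_1(Z)=\Big(\sum_iu_i^{1-q/2}\|E_iZ\|_q^q\Big)^{1/q},$$

$$N_2(Z)=\Big(\sum_jv_j^{1-q/2}\|ZF_j\|_q^q\Big)^{1/q},\qquad N_3(Z)=\Big(\sum_{i,j}(u_iv_j)^{1-q/2}\|Z_{ij}\|_q^q\Big)^{1/q}.$$

Let $N$ be their maximum. Each of the four identifies the space of matrices with a full space of weighted families, with weights $1$, $\sqrt{u_i}$, $\sqrt{v_j}$ and $\sqrt{u_iv_j}$ respectively.

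At $q=2$, all four equal the Frobenius norm. Their values at $q=\infty$ are denoted by $N_0^\infty,\dots,N_3^\infty$. The last three are block versions of the weighted norms in [6, 7].

**Lemma 2** *For $2\le q<\infty$ we have $N(UV^*)\le r^{1/q}$, and every matrix $X$ satisfies*

$$N(\mathcal P_TX)\le2N_0(XQ)+N_1(XQ)+N_0(PX)+N_2(PX).\tag{6}$$

*Proof* Consider the inequalities

$$N_1(PX)\le N_0(X),\quad N_3(PX)\le N_2(X),\quad N_2(XQ)\le N_0(X),\quad N_3(XQ)\le N_1(X).$$

They hold at $q=2$ because $P$ and $Q$ are orthogonal projections. They hold at $q=\infty$ because $\|E_iP\|_\infty\le\sqrt{u_i}$ and $\|QF_j\|_\infty\le\sqrt{v_j}$. By (F1) they hold for all intermediate $q$.

Applying them with $XQ$, $PX$ and $PXQ$ in place of $X$ gives

$$N(XQ)\le N_0(XQ)+N_1(XQ),\qquad N(PX)\le N_0(PX)+N_2(PX),$$

$$N(PXQ)=N_0(PXQ)\le N_0(XQ).$$

The triangle inequality now yields (6). Since $UV^*=P\,UV^*Q$, we also get $N(UV^*)=\|UV^*\|_q=r^{1/q}$. □

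**Lemma 3** *Let $6\le q<\infty$, $t\ge\kappa q$ and $\theta=4\sqrt{\kappa q/t}$. For a fixed matrix $Z$, put $X=t^{-1}\sum_{s=1}^t(\mathcal A_s-\mathcal I)Z$. Then*

$$\big(\mathbb E\,N(\mathcal P_TX)^q\big)^{1/q}\le5\theta\,N(Z),\tag{7}$$

$$\big(\mathbb E\|X\|_q^q\big)^{1/q}\le\theta\,n^{1/q}N(Z).\tag{8}$$

*Proof* Let $G=\mathcal AZ$. Since $S$ is a matching, the products $GG^*$ and $G^*G$ have no cross terms between different blocks. By (3),

$$\begin{aligned}
\mathbb E\,GG^*&=\sum_{i,j}\pi_{ij}^{-1}Z_{ij}Z_{ij}^*\preceq\kappa\sum_iu_i^{-1}(E_iZ)(E_iZ)^*,\\
\mathbb E\,G^*G&=\sum_{i,j}\pi_{ij}^{-1}Z_{ij}^*Z_{ij}\preceq\kappa\sum_jv_j^{-1}(ZF_j)^*(ZF_j).
\end{aligned}\tag{9}$$

The right sides are block diagonal. Also, the nonzero singular values of $G$ are those of its blocks taken together.

We verify (5), with $B=N(Z)$, for two families. The first is the single matrix $\xi=GQ$, with weight $1$. The second is $\eta=(E_iGQ)_i$, with weights $\sqrt{u_i}$.

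*The endpoint $q=2$.* Each block row contains at most one block of $S$, so

$$\mathbb E\|GQ\|_F^2=\sum_{i,j}\pi_{ij}^{-1}\|Z_{ij}Q\|_F^2\le\sum_{i,j}\pi_{ij}^{-1}v_j\|Z_{ij}\|_F^2\le\kappa\|Z\|_F^2.$$

Hence $R_2$, $C_2$ and $D_2$ are at most $\sqrt\kappa\,\|Z\|_F$ for both families.

*The endpoint $q=\infty$ for $\xi$.* We use (9), the bound $\|Q\|_\infty\le1$, and $\pi_{ij}^{-1}\sqrt{u_iv_j}\le\kappa$. They give

$$R_\infty(\xi)\le\sqrt\kappa\,N_1^\infty(Z),\qquad C_\infty(\xi)\le\sqrt\kappa\,N_2^\infty(Z),\qquad D_\infty(\xi)\le\kappa N_3^\infty(Z).\tag{10}$$

*The endpoint $q=\infty$ for $\eta$.* If $(i,j)\in S$ then $\eta_i=\pi_{ij}^{-1}Z_{ij}Q$, and if there is no such $j$ then $\eta_i=0$. Since $F_jQF_j\preceq v_jF_j$,

$$\mathbb E\,\eta_i\eta_i^*=\sum_j\pi_{ij}^{-1}Z_{ij}QZ_{ij}^*\preceq\kappa\,(E_iZ)(E_iZ)^*.$$

Next, $\mathbb E\,\eta_i^*\eta_i=Q\big(\sum_j\pi_{ij}^{-1}Z_{ij}^*Z_{ij}\big)Q$, and the inner sum is block diagonal. Therefore

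$$\|\mathbb E\,\eta_i^*\eta_i\|_\infty\le\max_j\pi_{ij}^{-1}\|Z_{ij}\|_\infty^2\le\kappa\,u_i\,N_3^\infty(Z)^2.$$

Finally,

$$\|\eta_i\|_\infty\le\max_j\pi_{ij}^{-1}\sqrt{v_j}\,\|Z_{ij}\|_\infty\le\kappa\sqrt{u_i}\,N_3^\infty(Z).$$

Dividing by the weights, we obtain

$$R_\infty(\eta)\le\sqrt\kappa\,N_1^\infty(Z),\qquad C_\infty(\eta)\le\sqrt\kappa\,N_3^\infty(Z),\qquad D_\infty(\eta)\le\kappa N_3^\infty(Z).\tag{11}$$

*Interpolation.* Each inequality in (10) and (11) bounds a linear function of $Z$ by just one of the norms $N_1^\infty,N_2^\infty,N_3^\infty$. That norm becomes $\|Z\|_F$ at $q=2$. We may thus apply (F1) to the six maps separately. For $R_q$ and $C_q$ the resulting constant is $\sqrt\kappa$. For $D_q$ it is $(\sqrt\kappa)^{2/q}\kappa^{1-2/q}=\kappa^{1-1/q}$. This proves (5) for $\xi$ and $\eta$.

By Lemma 1, the $L^q$ norms of $N_0(XQ)$ and $N_1(XQ)$ are at most $\theta N(Z)$. Exchanging rows and columns gives the same bound for $N_0(PX)$ and $N_2(PX)$. Now (7) follows from (6).

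For (8), regard $G$ as a family with weight $1$. By (9) and $u_i\ge1/n$,

$$R_q(G)^q\le\kappa^{q/2}\sum_iu_i^{-q/2}\|E_iZ\|_q^q\le\kappa^{q/2}\,n\,N_1(Z)^q.$$

Likewise $C_q(G)^q\le\kappa^{q/2}nN_2(Z)^q$. Moreover,

$$D_q(G)^q=\sum_{i,j}\pi_{ij}^{1-q}\|Z_{ij}\|_q^q\le\kappa^{q-1}\sum_{i,j}(u_iv_j)^{(1-q)/2}\|Z_{ij}\|_q^q\le\kappa^{q-1}\,n\,N_3(Z)^q.$$

Lemma 1 with $B=n^{1/q}N(Z)$ gives (8). □

**Lemma 4** *If $m\ge4\cdot10^5\kappa K$, then for $1\le k\le K$,*

$$\Pr\{\|W_k\|_\infty>4^{-k}\}\le nr\,64^{-K}.$$

*Proof* Fix $k$, and take $q=6K/k\ge6$ and $t=\lfloor m/k\rfloor\ge m/(2k)$. Then $\kappa q/t\le12\kappa K/m\le3\cdot10^{-5}$. So Lemma 3 applies, with $5\theta\le1/8$.

Choose disjoint sets $J_1,\dots,J_k$ of $t$ sample indices each. Put $Z_0=W_0$ and

$$X_h=\frac1t\sum_{s\in J_h}(\mathcal A_s-\mathcal I)Z_{h-1},\qquad Z_h=\mathcal P_TX_h\qquad(1\le h\le k).$$

The samples in $J_h$ are independent of $Z_{h-1}$. Apply (7) conditionally for $h<k$, and (8) for $h=k$. With Lemma 2, this gives

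$$\mathbb E\|X_k\|_q^q\le n\,\theta^q(5\theta)^{(k-1)q}N(W_0)^q\le nr\,8^{-kq}.$$

We now use Hoeffding's representation of a U-statistic [12]. Expanding $X_k$ expresses it as the mean of the products in Step 1 over $J_1\times\dots\times J_k$. Average this expression over all permutations of the $m$ samples. Every ordered tuple of distinct indices receives the same weight, so the result is $W_k$.

Each permuted expression has the law of $X_k$. By convexity, $\mathbb E\|W_k\|_q^q\le nr\,8^{-kq}$. Markov's inequality then bounds the required probability by $nr\,2^{-kq}=nr\,64^{-K}$. □

**Theorem 1** (Completion from random matchings) *There is an absolute constant $C_0$ with the following property. Fix a nonzero matrix $M\in\mathbb C^{n_1\times n_2}$, partitions of its rows and columns, and $0<\delta\le1/2$. Let $\Omega$ consist of the blocks in $m$ independent copies of a random matching with marginals $\pi_{ij}$. If*

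$$m\,\pi_{ij}\ge C_0\max(u_i,v_j)\log(n/\delta)\qquad\text{for all }i,j,\tag{12}$$

*then, with probability at least $1-\delta$, $M$ is the unique solution of (1).*

*Proof* Take $C_0=2\cdot10^6$ and $K=\lceil2\log_2(n/\delta)\rceil\le4\log(n/\delta)$. Condition (12) says that $m\ge C_0\kappa\log(n/\delta)$, so Lemma 4 applies. We describe three events, each of which fails with probability at most $\delta/4$.

First, $\|W_k\|_\infty\le4^{-k}$ for all $1\le k\le K$, except with probability at most $Kn^264^{-K}\le\delta/4$. By (4), the certificate then satisfies

$$\|\mathcal P_{T^\perp}Y\|_\infty\le\tfrac13,\qquad \|\mathcal P_TY-UV^*\|_F\le\sqrt n\,4^{-K}\le\sqrt n\,(\delta/n)^4.\tag{13}$$

Second, write $Z\in T$ as the orthogonal sum of $Z'=ZQ$ and $Z''=PZ(I-Q)$. Since $S$ is a matching,

$$\langle Z',\mathcal AZ'\rangle=\sum_{(i,j)\in S}\pi_{ij}^{-1}\|E_iZ'QF_j\|_F^2\le\kappa\sum_i\|E_iZ'\|_F^2=\kappa\|Z'\|_F^2.$$

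The same bound holds for $Z''$, by using columns. Hence $\langle Z,\mathcal AZ\rangle\le2\kappa\|Z\|_F^2$. Applying (F3) on $T$, we obtain

$$\langle Z,\mathcal RZ\rangle\ge\tfrac12\|Z\|_F^2\qquad\text{for all }Z\in T,\tag{14}$$

except with probability at most $n^2e^{-m/(16\kappa)}\le\delta/4$.

Third, $\mathcal R$ multiplies each of at most $n^2$ blocks by a nonnegative random number of mean $1$. By Markov's inequality, $\mathcal R\preceq(4n^2/\delta)\mathcal I$ except with probability at most $\delta/4$.

Assume that all three events occur. Let $H\ne0$ satisfy $\mathcal P_\Omega H=0$, and put $H_T=\mathcal P_TH$ and $H_\perp=\mathcal P_{T^\perp}H$. Then $\mathcal R^{1/2}H_T=-\mathcal R^{1/2}H_\perp$, and (14) gives

$$\|H_T\|_F\le n\sqrt{8/\delta}\;\|H_\perp\|_*.$$

In particular, $H_\perp\ne0$. Every matrix $UV^*+W$ with $W\in T^\perp$ and $\|W\|_\infty\le1$ is a subgradient of the nuclear norm at $M$. Also $\langle Y,H\rangle=0$. Therefore, by (13),

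$$\begin{aligned}
\|M+H\|_*-\|M\|_*&\ge\operatorname{Re}\langle UV^*-Y,H\rangle+\|H_\perp\|_*\\
&\ge\Big(1-\tfrac13-\sqrt8\,\delta^{7/2}n^{-5/2}\Big)\|H_\perp\|_*>0 .
\end{aligned}$$

So $M$ is the unique minimizer. □

Now let $M$ be $n\times n$. If $w$ divides $n$, partition the rows and columns into consecutive groups of size $w$. Define the *coherence at scale $w$* by

$$\mu_w=\frac nw\max_{i,j}\big\{\|E_iU\|_\infty^2,\ \|F_jV\|_\infty^2\big\}.$$

Then $1\le\mu_w\le\mu r$, and $\mu_1=\mu r$.

**Theorem 2** (Diagonals and bands) *Fix an $n\times n$ matrix $M$ of rank $r\ge1$ and coherence $\mu$, and let $0<\delta\le1/2$. In each of the following cases, $M$ is the unique solution of (1) with probability at least $1-\delta$.*

*(a) $\Omega$ consists of $m\ge2C_0\,\mu r\log(n/\delta)$ diagonals, drawn uniformly with or without replacement.*

*(b) $w$ divides $n$, and $\Omega$ consists of $m\ge2C_0\,\mu_w\log(n/\delta)$ bands $\{(i,j):|i-j-l_s|<2w\}$, where the $l_s$ are independent and uniform on $\{-n+1,\dots,n-1\}$.*

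*If $M$ is Toeplitz, it is then also the unique solution of (2).*

*Proof* (a) Use $1\times1$ blocks. A uniform diagonal is a matching with $\pi_{ij}=1/(2n-1)$, and $u_i,v_j\le\mu r/n$. So (12) holds for sampling with replacement.

When $m\le2n-1$, enlarge the set of distinct diagonals drawn to a set of size $m$, uniformly at random. The result is a uniform set of $m$ diagonals. Additional observations preserve uniqueness, which settles sampling without replacement.

(b) The band with center $l$ contains the block diagonal with index $\lfloor l/w\rfloor$, which is a matching of blocks. Each block position belongs to this matching with probability $w/(2n-1)$. Since $u_i,v_j\le w\mu_w/n$, condition (12) holds.

For Toeplitz $M$, the feasible set of (2) contains $M$ and is contained in that of (1). This gives the last assertion. □

The lower bound in [5] concerns independent entries. We adapt its idea of a row that misses a group of columns, and obtain a bound for every design of diagonals.

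**Theorem 3** (Optimality) *Let $\mu\ge4$, $r\ge1$ and $\mu r\le n/(8\log n)$. Let $\Omega$ consist of at most $m$ diagonals, chosen deterministically or at random without access to $M$. If*

$$m\le\frac{\mu r}{20}\log\frac n\mu,$$

*then for every recovery method there is a real $n\times n$ matrix of rank $r$ and coherence at most $\mu$ that the method recovers with probability at most $\sqrt{\mu/n}$.*

*Proof* We construct a random matrix $M$, independent of $\Omega$. Put $\alpha=2/(\mu r)$, so that $r\alpha\le1/2$. Assign the columns independently to groups $G_1,\dots,G_r$. A column joins each group with probability $\alpha$, and otherwise stays unassigned.

Let $\mathcal E$ be the event that every group has at least $n/(\mu r)$ columns. The scalar Chernoff bound gives $\Pr(\mathcal E^c)\le re^{-n\alpha/8}\le1/n$.

Let $B_0\in\mathbb R^{n\times r}$ have as its columns the indicators of disjoint sets of size $\lfloor n/r\rfloor$. Its column space has coherence at most $2$. Obtain $B$ by adding independent uniform variables on $[-\varepsilon,\varepsilon]$ to all entries. We choose $\varepsilon>0$ so small that $B$ always has rank $r$ and a column space of coherence at most $4$.

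Set $M_{ij}=B_{ik}$ for $j\in G_k$, and let the unassigned columns be zero. On $\mathcal E$, the matrix $M$ has rank $r$ and coherence at most $\mu$.

Fix $\Omega$. It contains at most $m$ entries in each row and each column. Let $X$ count the pairs $(i,k)$ such that row $i$ has no observed entry in $G_k$. With $\lambda=\alpha m$,

$$\mathbb EX\ge nr(1-\alpha)^m\ge nr\,e^{-2\lambda}.$$

Let $X^{(j)}$ be the value of $X$ when column $j$ is made unassigned. It does not depend on the assignment of column $j$. We have $|X-X^{(j)}|\le m$, and the difference is nonzero with probability at most $r\alpha$. The Efron–Stein inequality [3, Theorem 3.1] gives

$$\operatorname{Var}X\le\sum_j\mathbb E(X-X^{(j)})^2\le nr\alpha m^2.$$

By hypothesis, $\lambda\le\frac1{10}\log(n/\mu)$. Chebyshev's inequality therefore yields

$$\Pr\{X=0\}\le\frac{\lambda^2e^{4\lambda}}{nr\alpha}\le\frac{\mu}{2n}\,e^{5\lambda}\le\frac12\sqrt{\frac\mu n}.$$

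Suppose that $\mathcal E$ occurs and $X>0$. Then some variable $B_{ik}$ affects $M$ but none of the observations. Conditionally on all other random variables it is uniform on an interval, so exact recovery has probability zero.

The success probability conditional on $\mathcal E$ is thus at most $\Pr\{X=0\}/\Pr(\mathcal E)\le\sqrt{\mu/n}$. Averaging over $\Omega$ shows that some fixed admissible $M$ satisfies the same bound. □

## 4 Comparison and examples

Table 1 lists sufficient sample sizes for $n\times n$ matrices, up to absolute constants.

**Table 1** Guarantees for nuclear norm minimization

| Result | Matrix | Sampling | Number of samples |
|---|---|---|---|
| [6] | coherence $\mu$ | independent uniform entries | $\mu rn\log^2n$ |
| [20] | coherence $\mu$ | independent uniform entries | $\mu rn\log n$ |
| [7] | arbitrary | independent entries, by leverage | $rn\log^2n$ |
| [8] | incoherent exponential sum, structure imposed | uniform diagonals | $\mu r\log^4n$ |
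| Theorem 1 | arbitrary | independent entries, by leverage | $rn\log n$ |
| Theorem 2(a) | coherence $\mu$ | uniform diagonals | $\mu r\log n$ |
| Theorem 2(b) | coherence $\mu_w$ at scale $w$ | uniform bands of width $4w-1$ | $\mu_w\log n$ |

**Example 1** (Toeplitz matrices) Let $M_{ij}=\sum_{k=1}^rc_ke^{2\pi\mathrm if_k(i-j)}$ with $c_k\ne0$ and $n\ge4$. Suppose that the frequencies are separated modulo $1$ by $\Delta\ge4/n$.

For the Vandermonde matrix $\Phi_w$ formed from $w$ consecutive powers, the large sieve inequalities (see [14]) state that

$$(w-1-\Delta^{-1})I\preceq\Phi_w^*\Phi_w\preceq(w+\Delta^{-1})I.$$

In particular $\Phi_n^*\Phi_n\succeq(n/2)I$. Both singular spaces of $M$ equal the range of $\Phi_n$, so $\mu\le2$ and $\mu_w\le2+2/(w\Delta)$.

Thus, with high probability, (1) and (2) both have the unique solution $M$ from $O(r\log n)$ random diagonals. The same holds for $O(\log n)$ random bands if $w\mid n$ and $w\ge1/\Delta$. In this regime, any difference in accuracy between solvers for (1) and (2) is due to the solvers. Our constant is too large for this conclusion to apply at the matrix sizes tested in [19].

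**Example 2** (Logarithmically many bands) Let the two singular spaces be uniformly distributed, and let $w\mid n$ with $w\ge r+\log n$. The standard bounds for singular values of Gaussian matrices [9] give

$$\|E_iU\|_\infty^2,\ \|F_jV\|_\infty^2=O\big((w+r+\log n)/n\big)$$

for all $i,j$, with high probability. Hence $\mu_w=O(1)$, and $O(\log n)$ bands suffice whatever the rank. Here it matters that block leverages are spectral norms. Frobenius norms would lose a factor $r$.

**Example 3** (Independent entries) A single uniform entry is a matching, and for this choice Theorem 1 gives the known order of [20].

If instead $\pi_{ij}$ is proportional to $u_i+v_j$, then $\kappa\le\sum_{i,j}(u_i+v_j)\le2n(r+1)$. So $O(rn\log n)$ entries sampled by leverage recover any fixed matrix of rank $r$ with high probability. This removes a logarithm from [7].

**Example 4** (Other patterns) Suppose that the entries are partitioned into $L$ matchings, which are sampled uniformly. This covers rectangular and multilevel Toeplitz and Hankel patterns. Theorem 1 applies when

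$$m\ge C_0\,\mu r\,\frac{L}{\min(n_1,n_2)}\log(n/\delta).$$

More generally, let each draw be any random set with at most $d$ blocks in every block row and block column. By König's edge coloring theorem, it splits into $d$ matchings. Keeping one of them uniformly at random divides the marginals by $d$. Hence Theorem 1 holds for such draws, with $dC_0$ in place of $C_0$.

## 5 Conclusion

Sampling by diagonals arises from Toeplitz structure, but exact recovery does not depend on that structure. Nuclear norm minimization recovers any fixed matrix of rank $r$ and coherence $\mu$, with high probability, from $O(\mu r\log n)$ random diagonals. Theorem 3 shows that this order is optimal when $4\le\mu\le n^{1-c}$ and $\mu r\le n/(8\log n)$. More generally, for independent random matchings of blocks, the marginal condition (12) suffices whatever the dependence inside a matching. We have not determined the best constant or the optimal error in the presence of noise.
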